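# A Note on the Failure of L$^\natural$-Convexity in Assemble-to-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proposition 1 (c) of Lu and Song (2005) asserts that the cost of an assemble-to-order (ATO) system is L$^\natural$-convex in the base-stock levels. Bolandnazar, Huh, McCormick, and Murota refuted this with a two-item instance. We give a simpler proof for the same instance, valid for all positive demand rates and every positive constant lead time. It rests on one observation: an extra unit of the shared item can help only one particular order. The resulting formula also rules out integral convexity. For sufficiently long lead times, it gives violations at arbitrarily large prescribed stock levels and shows that the cost has no convex extension. With suitable positive cost rates and a long lead time, it also gives a local minimum that is not global.

**Key words:** inventory/production: assemble-to-order, base-stock policies; optimization: discrete convexity, marginal analysis.

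## 1 Introduction

In the ATO model of Lu and Song (2005), a firm stocks *items* $\mathcal I=\{1,\dots,m\}$ and receives *orders*. An order of type $K\subseteq\mathcal I$ asks for one unit of each $i\in K$, and the types arrive in independent Poisson streams with rates $\lambda^K$. Item $i$ has a base-stock level $s_i\in\mathbb Z_+$: the firm starts with $s_i$ units, and each request for the item immediately triggers a replenishment of one unit. We need only the case where every replenishment takes the same constant time $L>0$.

Each item is allocated first-come, first-served (FCFS) among all the orders requesting it. A unit allocated to an order stays with that order, even if other items are missing. An order is a *backorder* until it has all of its items.

Let $h_i\ge0$ and $b^K\ge0$ be the holding and backorder cost rates, put $\tilde b^K=b^K+\sum_{i\in K}h_i$, and let $B^K(\boldsymbol s)$ be the steady-state number of type-$K$ backorders. Lu and Song's objective is

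$$C(\boldsymbol s)=\sum_i h_is_i+\sum_K\tilde b^K\,\mathsf E[B^K(\boldsymbol s)].\tag{1}$$

Their Proposition 1 says that $C$ is (a) convex in each coordinate, (b) submodular, and (c) *L$^\natural$-convex*. Property (c) means that

$$C(\boldsymbol s')+C(\boldsymbol s'')\ \ge\ C\left(\left\lceil\frac{\boldsymbol s'+\boldsymbol s''}2\right\rceil\right)+C\left(\left\lfloor\frac{\boldsymbol s'+\boldsymbol s''}2\right\rfloor\right)\tag{2}$$

whenever $\boldsymbol s',\boldsymbol s''\in\mathbb Z_+^m$ differ by at most 2 in each coordinate. This notion goes back to Favati and Tardella (1990) and Murota (1998). Its appeal is that it makes local minima global; see Murota (2003).

Bolandnazar, Huh, McCormick, and Murota (2015, 2019) showed that (c) is false; see also Bolandnazar (2013). The simplest proof we know is in Section 2 of their 2015 report. It compares four stock vectors in three steps: an equality obtained from waiting times, a weak inequality obtained from monotonicity, and a proof of strictness that follows two systems through a chosen demand history of length $2L$. For violations at large stock levels the report refers to the thesis. To exclude integral convexity it uses property (b) and a result of Favati and Tardella. (Our comparisons are with the report. We know the thesis and the journal version only from their abstracts and, for the thesis, from the report's account.)

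The purpose of this note is to replace these steps by one exact formula for the value of an extra unit of stock. The instance and the basic test points are due to Bolandnazar et al., as is the insight that a one-item order can take the unit that a two-item order needs. Looking back one lead time is a standard device (Zipkin 2000), and Song (2002) evaluates order-based backorders exactly in more general systems. Our proofs use none of these results.

Section 2 proves the main theorem. Section 3 turns to minimization, and Section 4 obtains the other non-convexity statements from the same formula.

## 2 The Counterexample

There are two items and two order types, $P=\{1,2\}$ and $Q=\{1\}$, with $\lambda^P,\lambda^Q>0$. Each order is of type $P$ with probability $p=\lambda^P/(\lambda^P+\lambda^Q)$ and of type $Q$ with probability $q=1-p$, independently of the other orders and of the arrival times.

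Write $\Delta(s_1,s_2)=C(s_1,s_2)-C(s_1+1,s_2)$ for the saving from an extra unit of item 1. For $\boldsymbol s'=\boldsymbol s$ and $\boldsymbol s''=\boldsymbol s+(2,1)$, inequality (2) reads

$$\Delta(s_1,s_2)\ \ge\ \Delta(s_1+1,s_2+1).\tag{3}$$

**Theorem 2.1.** *Let $h_1=h_2=b^Q=0$ and $b^P=1$, so that $C=\mathsf E[B^P]$. For all $\lambda^P,\lambda^Q,L>0$, inequality (3) fails whenever $s_2=0$. In particular, $C$ is not L$^\natural$-convex.*

*Proof.* Fix $t\ge L$ and number the orders arriving after $t-L$ as $1,2,\dots$. Let $D$ count those arriving by $t$, and let $N_k$ count the $P$-orders among the first $k$. The replenishments received by time $t$ exactly match the demand up to $t-L$. So at time $t$ all earlier orders are filled, and $s_i$ units of item $i$ are left for the numbered orders, to be allocated FCFS.

Every order needs item 1, so an extra unit of it can go only to order $s_1+1$. This removes a $P$-backorder exactly when that order is of type $P$, has arrived, and finds a unit of item 2 left by its predecessors. The three conditions are independent, so

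$$\Delta(s_1,s_2)=p\,\Pr(D>s_1)\,\Pr(N_{s_1}<s_2).\tag{4}$$

This does not depend on $t$, so it is indeed the steady-state saving. It is zero for $s_2=0$ and positive for $s_2=1$, whatever the value of $s_1$. Hence (3) fails. $\square$

The case $s_1=0$ is the violation $C(0,0)+C(2,1)<C(1,0)+C(1,1)$ of Bolandnazar et al. By (4), the gap is exactly $pq\Pr(D\ge2)$.

## 3 Two Obstacles to Minimization

We keep the same two order types but now allow arbitrary non-negative cost rates. The extra unit costs $h_1$, and it removes a $Q$-backorder exactly when order $s_1+1$ has arrived and is of type $Q$. Thus (4) becomes

$$\Delta(s_1,s_2)=\Pr(D>s_1)\left[q\tilde b^Q+p\tilde b^P\Pr(N_{s_1}<s_2)\right]-h_1.\tag{5}$$

Here $N_k$ is binomial with parameters $(k,p)$, and $D$ is Poisson with mean $(\lambda^P+\lambda^Q)L$. The lead time enters only through $\Pr(D>s_1)$, which tends to 1 as $L\to\infty$.

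When $s_1=0$, all $D$ orders are backordered, and so $C(0,s_2)=C(0,0)+h_2s_2$. Summing (5) over the first coordinate gives, for each fixed $\boldsymbol s$,

$$\lim_{L\to\infty}\big[C(\boldsymbol s)-C(0,0)\big]=(h_1-q\tilde b^Q)s_1+h_2s_2-p\tilde b^P\sum_{k=0}^{s_1-1}\Pr(N_k<s_2).\tag{6}$$

### 3.1 A Local Minimum That Is Not Global

Take $\lambda^P=\lambda^Q=1$, $h_1=2$, $h_2=3$, and $b^P=b^Q=1$, so that $\tilde b^P=6$ and $\tilde b^Q=3$. At the three neighbors $(1,0)$, $(0,1)$, $(1,1)$ of the origin, (6) equals $\frac12$, $3$, $\frac12$. At $(2,1)$ it equals $-\frac12$.

For all large $L$ the origin is therefore a strict local minimum but not a global one. A descent method that starts there, and changes each coordinate by at most one per step, stops at the wrong point.

### 3.2 The Number of Evaluations

Bolandnazar et al. (2015, Section 3) observe that submodularity still permits minimization over a box in pseudopolynomial time, and we have nothing to add to their algorithms. They also show that properties (a) and (b) alone do not permit polynomial time. For completeness we give a variant of their argument, for which they credit Tardella. The functions used are not claimed to be ATO costs.

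**Proposition 3.1** (Bolandnazar et al. 2015). *Let $U$ be a positive integer. A deterministic algorithm that uses only function evaluations, and finds a minimizer of every submodular, coordinate-wise convex function on $\{0,\dots,U\}^2$, needs at least $U$ evaluations in the worst case.*

*Proof.* The function $(i-j)^2$ has second difference $2$ in each coordinate and mixed difference $-2$. Obtain $f_k$ by lowering its value at $(k,k)$ to $-1$. This changes each of these differences by at most 2, so $f_k$ is coordinate-wise convex and submodular. Its only minimizer is $(k,k)$.

Answer every query $(i,j)$ with $(i-j)^2$. After fewer than $U$ queries, at least two of $f_0,\dots,f_U$ agree with all the answers, and they have no common minimizer. $\square$

## 4 Discussion

Consider first *integral convexity* (Favati and Tardella 1990). For $\boldsymbol x\in\mathbb R_+^2$, let $\hat C(\boldsymbol x)$ be the least value of $\sum_{\boldsymbol z}\alpha_{\boldsymbol z}C(\boldsymbol z)$ over convex combinations $\boldsymbol x=\sum_{\boldsymbol z}\alpha_{\boldsymbol z}\boldsymbol z$ of integer points with $\|\boldsymbol z-\boldsymbol x\|_\infty<1$. Then $C$ is called integrally convex if $\hat C$ is convex. At the midpoint of $\boldsymbol s$ and $\boldsymbol s+(2,1)$, the only eligible points are $\boldsymbol s+(1,0)$ and $\boldsymbol s+(1,1)$, each with weight $\frac12$. Convexity of $\hat C$ would thus give (3). So the cost in Theorem 2.1 is not integrally convex, and no appeal to submodularity is needed.

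Next, the failure is not confined to zero cost rates or to the boundary $s_2=0$, and it does not depend on the rounding in (2).

**Proposition 4.1.** *In the system with order types $P$ and $Q$, fix $\lambda^P,\lambda^Q>0$ and non-negative cost rates with $\tilde b^P>0$.*

*(a) For each $\boldsymbol s$ with $s_1\ge s_2\ge0$, inequality (3) fails for all sufficiently large $L$, where the threshold may depend on $\boldsymbol s$.*

*(b) For all sufficiently large $L$ we have $C(0,0)+C(4,2)<2C(2,1)$, so no convex function on $\mathbb R_+^2$ agrees with $C$ on $\mathbb Z_+^2$.*

*Proof.* (a) By (5), as $L\to\infty$ the difference $\Delta(s_1+1,s_2+1)-\Delta(s_1,s_2)$ tends to

$$p\tilde b^P\left[\Pr(N_{s_1+1}\le s_2)-\Pr(N_{s_1}<s_2)\right]=pq\,\tilde b^P\Pr(N_{s_1}=s_2)>0.$$

(b) The sum in (6) equals $1+q$ at $(2,1)$. At $(4,2)$ it equals

$$1+1+(1-p^2)+(q^3+3pq^2)=2(1+q)+2pq^2.$$

The linear terms cancel, so $C(0,0)+C(4,2)-2C(2,1)$ tends to $-2p^2q^2\tilde b^P<0$. $\square$

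After the two items are relabeled, part (a) covers every pair $\boldsymbol s'=(s_1,s_2)$, $\boldsymbol s''=(s_1+1,s_2+2)$ with $s_2>s_1>0$. These are the large violations that Bolandnazar et al. (2015, Section 4) quote from Section 3.5 of Bolandnazar (2013).

Part (b) bears on their search for a substitute for L$^\natural$-convexity. No notion of discrete convexity that implies the existence of a convex extension can hold for all instances of this model.
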